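\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}

\title{CASCADE: Small and Rare Changepoints Can Destabilize Every Tempered Bayesian Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many adaptive controllers fit a linear decoder to fixed features and respond to change by tempering the posterior, that is, by discounting old data. One would expect such a loop to be stable when the changes are small or rare. We prove that stability can fail when they are both, whatever rule governs the tempering. Given any limit on the discount per step, we construct a stable linear plant with four noise-excited features and a fixed sequence of arbitrarily small changes at arbitrarily long intervals. Without adaptation the plant remains stable. With positive probability, every tempered controller makes it diverge exponentially. This covers constant and variable forgetting factors, beam searches of any width, and rules that know the changepoints. The intervals may grow geometrically, so $O(\log T)$ changepoints force regret $e^{\Omega(T)}$. With a companion upper bound, this shows that closed-loop regret is \emph{doubly exponential in the number of changepoints}. For a constant forgetting factor and periodic changes, instability holds almost surely from every initial condition.
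\end{abstract}

\section{Introduction}

A controller that learns a changing plant has to discard evidence that no longer applies. The usual device is to multiply the posterior precision by a factor below one. In adaptive control this is least squares with a forgetting factor, which may be constant or driven by the data~\cite{fortescue}. In Bayesian online learning it is called tempering, and a beam search can track several histories of tempering decisions at once~\cite{li}. Yadav, Das, Song, Kaski and Pan~\cite{arcade} use such a beam inside a predictive controller and report fast recovery of a quadrotor from payload drops. For $\ell$ features, $\kappa$ changepoints and horizon $T$, they state a regret bound $O(\log T+\kappa\ell\log T)$.

Their argument treats the features as bounded. In a feedback loop the features are produced by the estimator's own errors, so boundedness has to be proved. The basic question is therefore whether tempering keeps the loop stable under the infrequent, abrupt changes for which it is designed.

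We show that it does not, and that better changepoint detection cannot repair it. The cause is an imbalance between features. After a small change, least squares attributes the new residual to the feature about which it has least information. A large input burst follows. The burst corrects the estimate, but it leaves a different feature starved relative to the others. A scalar discount does not remove this imbalance, and the next change exploits it at a larger amplitude.

The contributions are:
\begin{itemize}
\item One plant and one sequence of small, rare changes on which all tempered controllers diverge exponentially (Theorem~\ref{thm:main}).
\item Almost sure instability of the minimum-variance regulator with a constant forgetting factor, for arbitrarily long dwell times (Theorem~\ref{thm:as}).
\item Lower and upper bounds on the worst-case regret, both doubly exponential in $\kappa$ (Theorem~\ref{thm:regret}).
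\end{itemize}

\subsection{Related Works}
The least-squares self-tuning regulator is due to {\AA}str\"om and Wittenmark~\cite{aw}. Guo and Chen~\cite{gc} proved its stability for constant parameters without forgetting; see~\cite{liu} for recent work on unknown input gains. Guarantees for forgetting under parameter variation, such as those of Lai and Bernstein~\cite{lb}, assume bounded and persistently exciting regressors. Closed-loop tolerance of slow variation and occasional jumps is known for estimators confined to a known compact set~\cite{mg,ms}. For exp-concave losses with bounded gradients, mixtures of restarted learners achieve polylogarithmic regret per change~\cite{hs}.

Known instabilities of adaptive control rely on unmodeled dynamics~\cite{rohrs}, lack of excitation~\cite{anderson}, superlinear growth of the plant~\cite{guo97}, or specially chosen bounded disturbances~\cite{xl}. The last two works concern least squares and are the closest to ours. Here the plant is linear and correctly modeled, the noise may be white and excites every feature, and one example defeats all tempering rules. As in~\cite{guo97}, a rare disturbance starts a growth process that then sustains itself. Our upper bound uses the determinant argument of~\cite{lw,gc}.

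\section{Methodology}
We use the residual model of~\cite{arcade} with a linear encoder and matched uncertainty:
\begin{equation}\label{eq:model}
\begin{aligned}
x_{k+1}&=Fx_k+By_k,\qquad z_k=Hx_k,\\
y_k&=u_k+\theta_kz_k+w_k .
\end{aligned}
\end{equation}
The matrices $F,B,H$ are known, and $F$ is stable. The decoder $\theta_k$ is unknown and piecewise constant. After step $k$ the controller observes the residual $\delta_k=y_k-u_k$. \emph{Gaussian noise} means that the $w_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$. The control and its regret are
\[
u_k=-\hat\theta_kz_k,\qquad \Reg_T=\sum_{k<T}|(\theta_k-\hat\theta_k)z_k|^2 .
\]
For a causal controller, $\E\Reg_T$ is the excess of $\E\sum_{k<T}|y_k|^2$ over the cost of a controller that knows $\theta_k$.

\subsection{Tempered Controllers}
Fix $\beta\in(0,1)$, a prior mean $\mu_0$ and a prior precision $\Lambda_0\succ0$. Tempering updates the precision by $\Lambda_{k+1}=\g_k\Lambda_k+z_kz_k^\top$ with a factor $\g_k\in[\beta^2,1]$. The resulting posterior at time $k$ has precision $\Lambda$ and mean $\mu$ given by
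\begin{equation}\label{eq:post}
\begin{aligned}
\Lambda&=\omega_\circ\Lambda_0+\textstyle\sum_{t<k}\omega_tz_tz_t^\top,\\
\mu\Lambda&=\omega_\circ\mu_0\Lambda_0+\textstyle\sum_{t<k}\omega_t\delta_tz_t^\top,
\end{aligned}
\end{equation}
where $\beta^{2k}\le\omega_\circ\le1$ and $\beta^{2(k-1-t)}\le\omega_t\le1$. We call any weights in these ranges \emph{admissible}.

A \emph{tempered controller} is any rule that picks $\hat\theta_k$ in the convex hull of the means $\mu$ with admissible weights. The class contains ordinary least squares, every variable forgetting factor bounded below by $\beta^2$, and the beams of~\cite{arcade,li} with any width, score and changepoint prior. It also allows the prior to keep full weight, which rules out covariance windup.

\subsection{The Plant and Its Changepoints}\label{sec:plant}
Write $y_k=(p_k,q_k)\in\mathbb R^3\times\mathbb R^3$, and call $(p^i,q^i)$ \emph{channel} $i$. Channel indices are read modulo $3$. The features $z_k=(a_k,c^1_k,c^2_k,c^3_k)$ are
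\begin{equation}\label{eq:plant}
a_k=\rho a_{k-2}+\sum_{i=1}^3q^i_{k-2},\qquad
c^i_k=p^i_{k-2}+q^i_{k-3}.
\end{equation}
This has the form \eqref{eq:model} with
\[
x_k=(y_{k-1},y_{k-2},y_{k-3},a_{k-1},a_{k-2}).
\]
The decay rate $\rho$ and the change size $\varepsilon$ satisfy
\begin{equation}\label{eq:par}
0<\rho\le\min\{\tfrac14,\beta^{1/\nu}\},\qquad 0<\varepsilon\le\rho/2,
\end{equation}
where $\nu\in(0,\frac1{20})$ is an absolute constant fixed in Appendix~\ref{app:cycle}.

Set $t_0=0$. The changepoints $t_1<t_2<\cdots$ may be any sequence whose gaps $D_j=t_j-t_{j-1}$ are odd and obey
\begin{equation}\label{eq:gaps}
D_1\ge D_*,\qquad D_j\le D_{j+1}\le(1+\nu)D_j .
\end{equation}
Here $D_*=D_*(\rho,\varepsilon)$ is sufficiently large. Put $N_j=\rho^{-D_j/2}$.

The decoder is zero before $t_1$. At $t_j$ only two entries change, both in the column of $a$. Row $q^j$ increases by $s_j$ and row $p^j$ by $s_jN_j^{-6}$, where
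\[
s_j=(-1)^{\lfloor (j-1)/3\rfloor}\varepsilon .
\]
In each channel the increments alternate in sign and do not grow, so all entries stay in $[0,\varepsilon]$. For constant gaps $D$, the decoder has period $6D$.

\medskip
\textit{Is there anything intrinsically hard about this plant?}
\medskip

\begin{lemma}[Excitation and Non-Adaptive Stability]\label{lem:easy}
Let the noise be Gaussian. Under any causal controller, $z_{k+1}$ is determined by the past before $w_k$. Given that past, $z_{k+2}$ is Gaussian with covariance $\sigma^2\operatorname{diag}(3,1,1,1)$. If $u\equiv0$ and $x_0=0$, then $\sup_k\E|x_k|^2<\infty$ and $\E\Reg_T\le30\varepsilon^2\sigma^2T$.
\end{lemma}

Thus every direction is excited at every step, and ignoring the changes is almost optimal. The instability below is caused by adaptation.

\subsection{Closed-Loop Adaptation}
\paragraph{Amplification at a Changepoint}
We first describe the mechanism informally. Suppose the last burst had size $1$, and write $N=N_j$. By time $t_j$, the feature $a$ has decayed to order $N^{-1}$. The feature $c=c^j$ last burst three changes ago, at size about $N^{-10}$.

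The change now sends two values into $c$, first $N^{-7}$ and then $N^{-1}$. The first arrives together with a residual of order $N^{-1}$. The true cause of this residual is the column of $a$, but the last burst has pinned that column down. Every posterior therefore assigns $c$ a coefficient of order $N^6$. Applied to the second value, this coefficient produces a burst of size $N^5$.

\medskip
\textit{Does the burst leave the estimator exposed to the next change?}
\medskip

Call $[t_n,t_{n+1})$ \emph{cycle} $n$. Given $A_0>0$, put
\[
A_{-2}=N_1^{-10}A_0,\quad A_{-1}=N_1^{-5}A_0,\quad A_n=|a_{t_n+5}|
\]
for $n\ge1$. In cycle $n$, the \emph{level} of $a$ is $A_n$. For $m\in\{n-2,n-1,n\}$, the level of $c^m$ and of channel $m$ is $A_m$. Cycle $n$ is \emph{regular} if the following hold, with $M=N_{n+1}$ and each signal measured in units of its level.
\begin{itemize}
\item[(R1)] At each time in the cycle, all features are at most $2$ in absolute value, and at most one exceeds $M^{-3}$.
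\item[(R2)] Both $|a|$ and $|c^n|$ reach $\frac12$ in the cycle. If $n=0$, all four features do.
\item[(R3)] $M^{-1}\le|a_{t_{n+1}}|\le\rho^{-4}M^{-1}$ and $|a_{t_{n+1}+1}|\le M^{-4}$. In the last three steps of the cycle, all entries of $y$ are at most $M^{-4}$ in absolute value.
\item[(R4)] If $n\ge1$, then $\frac14\varepsilon\rho N_n^5\le A_n/A_{n-1}\le\rho^{-4}N_n^5$.
\end{itemize}

\begin{lemma}[Self-Reproducing Bursts]\label{lem:cycle}
Assume \eqref{eq:par} and \eqref{eq:gaps}, and put $\chi=N_1^{-100}$. Suppose that cycle $0$ is regular and that
\begin{gather}
(1+\|\mu_0\|)\|\Lambda_0\|+\textstyle\sum_{t<t_1}|w_t||z_t|<\chi A_0^2,\label{eq:start}\\
|w_t|\le\chi A_0t\quad\text{for all }t\ge t_1.\label{eq:noise}
\end{gather}
Then, under any tempered controller, every cycle is regular, and $\Reg_T\ge\frac14A_0^2\rho^{-T}$ for all $T\ge t_1+4$.
\end{lemma}

The lemma is deterministic. Its proof shows that all admissible posteriors make the same error to leading order, so selecting or averaging among them cannot help.

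\paragraph{Exponential Divergence}
Three disturbance pulses suffice to make the first cycle regular.

\begin{theorem}[Instability of All Tempered Controllers]\label{thm:main}
Fix any $\beta\in(0,1)$ and $\Lambda_0\succ0$, and assume \eqref{eq:par} and \eqref{eq:gaps}. Let $x_0=0$ and $\mu_0=\theta_0=0$. There are a disturbance sequence $\bar w$ with three nonzero entries and a number $r>0$ with the following property. If $|w_k-\bar w_k|\le r(1+k)$ for all $k$, then every tempered controller satisfies
\[
\Reg_T\ge\rho^{-T}\qquad\text{for all }T\ge t_1+4 .
\]
Under Gaussian noise, the condition on $w$ has positive probability.
\end{theorem}

Neither the decoder sequence nor the event depends on the controller, which may even know the future. Smaller or rarer changes require larger starting pulses, but they do not weaken the bound $\rho^{-T}$.

\medskip
\textit{Can a controller that runs indefinitely avoid the trigger?}
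\medskip

\begin{theorem}[Almost Sure Instability]\label{thm:as}
Assume \eqref{eq:par}, a constant odd gap $D\ge D_*$, and Gaussian noise. Let $\hat\theta_k$ be the least-squares estimate with a constant forgetting factor $\lambda\in[\beta^2,1)$. Then, for every $x_0$, $\mu_0$ and $\Lambda_0\succ0$,
\[
\Reg_T/T\to\infty\qquad\text{almost surely.}
\]
\end{theorem}

Hence, on this plant, no combination of a minimum dwell time and a maximum jump size guarantees stability of the forgetting-factor regulator.

\paragraph{Adaptive Regret in Closed Loop}
Let $\mathcal W(T,\kappa)$ be the supremum of $\E\Reg_T$ over all deterministic decoder sequences with entries in $[0,\varepsilon]$ and at most $\kappa$ changepoints.

\medskip
\textit{How does the cost of tempering grow with $\kappa$?}
\medskip

\begin{theorem}[Doubly Exponential Regret]\label{thm:regret}
Consider \eqref{eq:plant} under \eqref{eq:par}, with Gaussian noise, $x_0=0$ and $\mu_0=0$. There are constants $c,C,T_0>0$ such that every causal tempered controller satisfies
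\[
c\exp\bigl(\min\{T,(1+\nu/2)^\kappa\}\bigr)\le\mathcal W(T,\kappa)\le T^{\,C^\kappa}
\]
for all $T\ge T_0$ and $\kappa\ge1$. In particular, as $T\to\infty$,
\[
\log\log\mathcal W(T,\kappa)=\Theta(\kappa)
\]
uniformly for $\log\log T\le\kappa\le\log T$.
\end{theorem}

\begin{remark}
The regret of~\cite{arcade} compares with the best decoder sequence in hindsight, so its expectation is at least $\E\Reg_T$. Their Theorem~II.4 therefore fails in closed loop unless the features are kept bounded by other means, whatever the beam size and scoring rule.
\end{remark}

\section{Consequences for Uncertainty-Aware MPC}
For \eqref{eq:plant} we have $B^\top x_{k+1}=y_k$. Consider unconstrained model predictive control (MPC) with zero reference, zero input penalty, and stage and terminal weight $BB^\top$. For any horizon, the predicted cost vanishes exactly when $u=-\hat\theta_kz$ along the prediction. The MPC input is therefore the one analyzed above.

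Multiplying the diagonal weights by positive functions of the predictive variance, as in~\cite{arcade}, does not move this minimizer. Theorems~\ref{thm:main} and~\ref{thm:regret} thus apply to the full combination of tempering, beam averaging and cost modulation.

\section{Conclusion}
Tempering can turn harmless changes into exponential divergence, despite excitation, a correct model class and long dwell times. Each burst repairs the estimate and prepares a larger burst. All tempered posteriors share the failure, so a general stability guarantee needs a mechanism beyond choosing how much to discount.

\section{Limitations}
The example is a worst case and does not contradict the flight results of~\cite{arcade}. The trigger probability is very small, and one entry of each change is tuned to the dwell time. Almost sure instability is proved only for constant forgetting. The bases of the two double exponentials differ, and we have not minimized the number of features. Full resets, normalized updates, projection and input saturation lie outside the class considered. Indeed, when $\varepsilon$ is small and known, clipping the entries of $\hat\theta_k$ to $[0,\varepsilon]$ stabilizes our plant by the small-gain theorem.

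\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:easy}}
The first claims follow from \eqref{eq:plant}, since the four features receive disjoint sets of coordinates of $w_k$. If $u\equiv0$, then $a_{k+2}$ is $a_k$ times a number in $[0,\rho+3\varepsilon]\subset[0,\frac58]$, plus independent noise of variance $3\sigma^2$. Hence $\E a_k^2\le5\sigma^2$. The rest follows from $|\theta_kz_k|^2\le6\varepsilon^2a_k^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Assume that cycles $0,\dots,j-1$ are regular. We prove that cycle $j$ is regular. Put $N=N_j$ and $s=s_j$.

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le N^{C\nu}Y$ for an absolute constant $C$, once $D_*$ is large in terms of $\rho$, $\varepsilon$ and $\nu$. Only finitely many constants $C$ occur, and none depends on $j$. We fix $\nu$ so that all of them satisfy $C\nu<\frac1{10}$. Conditions (R1)--(R4) contain no such constants, so losses do not accumulate across cycles.

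\emph{Step 1: Earlier cycles.}
By (R4), $A_n\ge N_n^4A_{n-1}$ for $1\le n<j$. The quantity $\chi A_0t_{n+1}N_n^{45}/A_{n-1}$ equals $t_2N_1^{-55}\le1$ at $n=1$. From $n$ to $n+1\le j$ it is multiplied by at most $3N_n^{45\nu-4}\le1$.

Divide all signals by $A_{j-1}$, and $\Lambda_0$ by $A_{j-1}^2$. Then the left side of \eqref{eq:start} is at most $N^{-45}$, and so is $|w_t|$ for $t_1\le t<t_{j+1}$. Up to factors $N^{\pm C\nu}$,
\[
(A_{j-1},A_{j-2},A_{j-3})=(1,N^{-5},N^{-10}).
\]

Let $L_l^n$ be the level of feature $l$ in cycle $n$. For $\max\{0,j-4\}\le n<j$ and $l\ne l'$,
\begin{equation}\label{eq:past}
\sum_{t<t_{n+1}}\!z_{t,l}^2\lesssim(L_l^n)^2,\quad
\sum_{t<t_{n+1}}\!|z_{t,l}z_{t,l'}|\lesssim N^{-3}L_l^nL_{l'}^n .
\end{equation}
Indeed, each cycle involved has length at most $D_j\lesssim1$. By (R1), a term from cycle $m$ is at most $4(L_l^m)^2$ in the first sum and $2N_{m+1}^{-3}L_l^mL_{l'}^m$ in the second. By (R4) and \eqref{eq:gaps}, going back three cycles divides every level by at least $N_{m+1}^4$, which more than halves both bounds. The last three cycles therefore dominate.

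\emph{Step 2: The pattern to be proved.}
Shift time so that $t_j=0$. Write $c=c^j$, $c'=c^{j-1}$ and $c''=c^{j-2}$. In the table below, an entry $e$ means that the signal is $O(N^e)$. A star means that its reciprocal is also $O(N^{-e})$.
\begin{center}\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|ccccccccc}
$t$&0&1&2&3&4&5&6&7&8\\\hline
$a_t$&$-1^*$&$-4$&$-1^*$&$-4$&$-1$&$5^*$&$-1$&$5^*$&$1$\\
$c_t$&$-14$&$-14$&$-7^*$&$-1^*$&$-4$&$-2$&$5^*$&$-1$&$5^*$
\end{tabular}
\end{center}
We also claim that, throughout the cycle,
\begin{equation}\label{eq:ind}
\begin{gathered}
|c'_t|\le N^{-3}A_{j-1},\qquad |c''_t|\le N^{-3}A_{j-2},\\
|a_t|,|c_t|\le2|a_5|\quad(t\ge5).
\end{gathered}
\end{equation}
For $t=0,1$, these claims follow from (R3). We assume them for $t\le k+1$, estimate $y_k$, and deduce them for $t=k+2$.

\emph{Step 3: A regression bound.}
At time $k$, give $c'$ and $c''$ the scales $A_{j-1}$ and $A_{j-2}$. Give $a$ and $c$ the following scales.
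\begin{center}\footnotesize
\begin{tabular}{c|ccccc}
$k$&$0,1,2$&$3$&$4,5$&$6$&$\ge7$\\\hline
$S_a$&$1$&$1$&$1$&$N^5$&$N^5$\\
$S_c$&$N^{-10}$&$N^{-7}$&$N^{-1}$&$N^{-1}$&$N^5$
\end{tabular}
\end{center}
Let $S$ be the diagonal matrix of scales. For a vector $b$, write $\bar b=S^{-1}b$. For any admissible weights, put $\bar\Lambda=S^{-1}\Lambda S^{-1}$. Note that $|\bar z_t|\lesssim1$ for all $t<k$.

We claim that $\|\bar\Lambda^{-1}\|\lesssim1$. For each feature select one sample, by default its latest peak from (R2). For $a$, take sample $5$ instead if $k\ge6$. For $c$, take sample $2$ if $k=3$, sample $3$ if $4\le k\le6$, and sample $6$ if $k\ge7$.

By (R1) and Step 2, the matrix formed by these four vectors $\bar z_t$ has diagonal entries of modulus at least $N^{-C\nu}$ and off-diagonal entries $O(N^{-1})$. Its inverse is therefore $O(1)$. The samples are at most $8D_j$ steps old, so their weights are at least $\beta^{16D_j}\ge N^{-32\nu}$ by \eqref{eq:par}. This proves the claim. Consequently,
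\begin{equation}\label{eq:reg1}
b^\top\Lambda^{-1}z_k\lesssim|\bar b|\,|\bar z_k| .
\end{equation}

Let $I=\{c\}$ for $k\le2$ and $I=\{a,c\}$ for $k\ge3$, and let $J$ be its complement. By \eqref{eq:past} and Step 2, $\|\bar\Lambda_{IJ}\|\lesssim N^{-3}$. The vector $\xi=\bar\Lambda^{-1}\bar b$ satisfies $\bar\Lambda_{II}\xi_I=\bar b_I-\bar\Lambda_{IJ}\xi_J$, and $\|\bar\Lambda_{II}^{-1}\|\le\|\bar\Lambda^{-1}\|$. Hence
\begin{equation}\label{eq:reg2}
b^\top\Lambda^{-1}z_k\lesssim
\bigl(|\bar b_I|+N^{-3}|\bar b|\bigr)|\bar z_{k,I}|+|\bar b|\,|\bar z_{k,J}| .
\end{equation}

\emph{Step 4: The effect of earlier changes.}
Let $\theta^-$ be the decoder just before time $0$. In this cycle the decoder is $\theta^-+v\e_a^\top$, where $v=s(\e_{q^j}+N^{-6}\e_{p^j})$ and $\e$ denotes a coordinate vector. By \eqref{eq:post},
\[
\mu=\theta^-+W\Lambda^{-1}+vg^\top,\qquad
g=\Lambda^{-1}\!\sum_{0\le t<k}\omega_ta_tz_t,
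\]
where
\begin{multline*}
W=\omega_\circ(\mu_0-\theta^-)\Lambda_0+\sum_{t<k}\omega_tw_tz_t^\top\\
+\sum_{t<0}\omega_t(\theta_t-\theta^-)z_tz_t^\top .
\end{multline*}
Thus $y_k=vf_k+o_k$, where $f_k$ and $o_k$ are convex combinations of the quantities $a_k-g^\top z_k$ and $w_k-W\Lambda^{-1}z_k$. All estimates below are uniform in the weights, so they pass to these combinations.

The first two terms of $W$ are $O(N^{-40})$, by Step 1 and $\sum_{t<k}|z_t|\lesssim N^5$. Let $b^\top$ be a row of $W$ in channel $n\in\{j-3,j-2,j-1\}$. Its third term vanishes if $n\le0$. Otherwise only cycles before $n$ contribute, and the corresponding entry of $(\theta_t-\theta^-)z_t$ is at most $|a_t|$ in modulus. Since $A_{n-1}\lesssim N^{-5}A_n$ and $A_n\le1$, \eqref{eq:past} gives
\[
b_a\lesssim N^{-10}A_n,\qquad b_l\lesssim N^{-8}A_nL_l^{j-1}\quad(l\ne a).
\]
Therefore $|\bar b|\lesssim N^{-8}A_n$ for all $k$, and $|\bar b_I|\lesssim N^{-10}A_n$ for $k\ge3$.

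Now $|\bar z_k|$ is $O(N^3)$ for $k\le2$, $O(N^6)$ for $3\le k\le6$, and $O(1)$ for $k\ge7$. Use \eqref{eq:reg2} in the middle range and \eqref{eq:reg1} elsewhere. The entries of $o_k$ in channel $n$ are then
\begin{equation}\label{eq:old}
O(N^{-4}A_n)\ \text{ for }k\le6,\qquad O(N^{-8}A_n)\ \text{ for }k\ge7 .
\end{equation}
With (R3), this proves the bounds on $c'_{k+2}$ and $c''_{k+2}$ in \eqref{eq:ind}. Setting $f_{-1}=0$, we also obtain
\begin{equation}\label{eq:rec}
\begin{aligned}
a_{k+2}&=\rho a_k+sf_k+O(N^{-4}),\\
c_{k+2}&=sN^{-6}f_k+sf_{k-1}+O(N^{-14}).
\end{aligned}
\end{equation}

\emph{Step 5: The new burst.}
For any comparison vector $g^*$ we have $g=g^*+\Lambda^{-1}b$, where
\[
b=\sum_{t<k}\omega_t\bigl(a_t\mathbf 1_{t\ge0}-g^{*\top}z_t\bigr)z_t-\omega_\circ\Lambda_0g^* .
\]
We only use $|g^*|\lesssim N^6$, so the last term is $O(N^{-39})$ and affects no estimate. Take $g^*=0$ unless stated otherwise.

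\emph{Time $k=0$.} Here $g=0$ and $f_0=a_0$. Hence
\[
a_2=(\rho+s)a_0+O(N^{-4}),\quad c_2=sN^{-6}a_0+O(N^{-14}).
\]

\emph{Time $k=1$.} We have $|\bar b|\lesssim N^{-2}$ and $|\bar z_1|\lesssim N^{-3}$, so $f_1\lesssim N^{-4}$. Hence $a_3\lesssim N^{-4}$ and $c_3=sa_0+O(N^{-10})$. In particular,
\[
c_3/c_2=N^6\bigl(1+O(N^{-7})\bigr).
\]

\emph{Time $k=2$.} We have $|\bar b|\lesssim N^{-2}$ and $\bar b_c\lesssim N^{-5}$. Also $\bar z_{2,c}\lesssim N^3$ and $|\bar z_{2,J}|\lesssim N^{-1}$. By \eqref{eq:reg2}, $f_2=a_2+O(N^{-2})$. Hence $a_4\lesssim N^{-1}$ and $c_4\lesssim N^{-4}$.

\emph{Time $k=3$.} Take $g^*=(a_2/c_2)\e_c$, which fits sample $2$ exactly. Samples $0$ and $1$ contribute $O(N^{-2})$ to $|\bar b|$. By \eqref{eq:past} and Cauchy--Schwarz, the earlier samples contribute
\[
O\Bigl(N^6\sum_{t<0}|c_t||\bar z_t|\Bigr)=O(N^{-4}).
\]
Since $|\bar z_3|\lesssim N^6$, \eqref{eq:reg1} gives
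\[
f_3=a_3-\frac{a_2c_3}{c_2}+O(N^4)=-N^6a_2+O(N^4).
\]
Therefore
\begin{equation}\label{eq:burst}
a_5=-s(\rho+s)N^6a_0+O(N^4).
\end{equation}
The leading terms of $N^{-6}f_3$ and $f_2$ cancel, so $c_5\lesssim N^{-2}$.

\emph{Times $k=4,5$.} Again $|\bar b|\lesssim N^{-2}$. Indeed, $|a_t|$ and $|\bar z_t|$ are both $O(N^{-1})$ for $t=0,2,4$, while $a_1,a_3\lesssim N^{-4}$. By \eqref{eq:reg1}, $f_4\lesssim N^{-1}$ and $f_5=a_5+O(N^3)$. Hence $a_6,c_7\lesssim N^{-1}$ and
\[
c_6=a_5+O(N^{-4}),\qquad a_7=(\rho+s)a_5+O(N^3).
\]

\emph{Times $k\ge6$.} Take $g^*=\e_a$, so that only samples $t<0$ contribute. By \eqref{eq:past}, $|\bar b|\lesssim N^{-3}$ and $|\bar b_I|\lesssim N^{-5}$. Thus $f_6\lesssim N$ by \eqref{eq:reg2}, and $f_k\lesssim N^{-3}$ for $k\ge7$ by \eqref{eq:reg1}. From \eqref{eq:rec}, we get $c_8=sa_5+O(N^3)$, $c_t\lesssim N$ for $t\ge9$, and
\begin{equation}\label{eq:tail}
\begin{aligned}
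a_t&=\rho^{(t-7)/2}a_7+O(N^{-3})&&(t\ge7\text{ odd}),\\
a_t&\lesssim\rho^{(t-8)/2}N+N^{-3}&&(t\ge8\text{ even}).
\end{aligned}
\end{equation}
The estimates for $k\ge9$ use only the table and \eqref{eq:ind}, so their constants do not depend on $k$. Since $\rho+\varepsilon\le\frac38$, the induction of Step 2 is complete.

\emph{Step 6: Regularity and regret.}
Put $M=N_{j+1}\in[N,N^{1+\nu}]$. Equation \eqref{eq:burst} and (R3) for cycle $j-1$ give (R4). Times $5$ and $6$ give (R2). Throughout the cycle,
\[
\min\{|a_t|,|c_t|\}\lesssim N\lesssim N^{-4}A_j .
\]
By \eqref{eq:old} and (R3), $c'$ and $c''$ are $O(N^{-4})$ times their levels. Together with \eqref{eq:ind} and the table, this gives (R1).

As $D_{j+1}$ is odd, \eqref{eq:tail} shows that at the next changepoint
\[
|a|/A_j=\rho^{-7/2}(\rho+s)M^{-1}\bigl(1+O(N^{-2})\bigr),
\]
and that one step later $|a|/A_j\lesssim N^{-5}$. For $k\ge7$, the entries of $y_k$ are $O(N^{-8})$ times their new levels. This gives (R3), so cycle $j$ is regular.

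Finally, $q^j_3=a_5+O(N^{-4})$. In the original units and time,
\[
|y_{t_j+3}-w_{t_j+3}|\ge\tfrac12A_j\ge\tfrac12A_0\prod_{n=1}^jN_n^4=\tfrac12A_0\rho^{-2t_j}.
\]
If $t_j+4\le T\le t_{j+1}+3$, then $T\le4t_j$. The regret bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Choose $A_0$ with $\chi A_0\ge1$ and $\chi A_0^2>\|\Lambda_0\|$. Define
\[
\bar w_0=A_{-2}\e_{p^1},\qquad \bar w_1=A_{-1}\e_{p^2},\qquad \bar w_5=A_0\e_{q^3},
\]
and let all other terms be zero. If $y=\bar w$ in cycle $0$, the only nonzero features through time $t_1+1$ are
\[
c^1_2=A_{-2},\qquad c^2_3=A_{-1},\qquad c^3_8=A_0,
\]
and $a_t=\rho^{(t-7)/2}A_0$ for odd $t\ge7$. In particular, $\bar w_tz_t^\top=0$ throughout the cycle.

By induction, under $w=\bar w$ every mean in \eqref{eq:post} vanishes in cycle $0$, so this trajectory does occur. It is regular and satisfies \eqref{eq:start}, with strict inequalities.

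For general $w$ and $k\le t_1$,
\[
\|\hat\theta_k\|\le\beta^{-2k}\|\Lambda_0^{-1}\|\sum_{t<k}|w_t||z_t| .
\]
Induction on $k$ shows that, as $w\to\bar w$ on cycle $0$, the trajectory tends to the one above, uniformly over tempered controllers. Regularity and \eqref{eq:start} therefore persist for a sufficiently small $r\le\frac12$. Condition \eqref{eq:noise} then holds as well. Since $A_0\ge2$, Lemma~\ref{lem:cycle} gives the regret bound.

Under Gaussian noise, the events $|w_k-\bar w_k|\le r(1+k)$ are independent and have positive probabilities. The probabilities of their complements are summable. Their intersection thus has positive probability. \qed

\subsection{Proof of Theorem~\ref{thm:as}}
The recursion is
\[
\Lambda_{k+1}=\lambda\Lambda_k+z_kz_k^\top,\qquad
\mu_{k+1}=\mu_k+y_kz_k^\top\Lambda_{k+1}^{-1}.
\]
The triples $X_n=(x_k,\mu_k,\Lambda_k)$ at the period starts $k=6nD$ form a homogeneous Markov chain. Let $\mathcal D$ be the event $\Reg_T/T\to\infty$.

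\emph{Step 1: Steering.}
Any finite sequence of outputs $y_k$ is produced by some disturbance, so we may prescribe the outputs.

We can reach $x=0$ with an arbitrarily small change in $\mu$. First apply $m$ zero outputs. They leave $\mu$ fixed and reduce $|x|$ to order $\rho^{m/2}$, while $\|\Lambda^{-1}\|$ grows at most by $\lambda^{-m}$. Then apply $y_k=-\rho a_k\e_{q^1}$ twice, followed by three zero outputs. Now $x=0$, and $\mu$ has moved by at most a constant times $(\rho/\lambda)^m$. This tends to zero, because $\rho<\beta^2\le\lambda$.

From $x=0$, one output produces any desired feature vector two steps later, without changing $\mu$. Choose that vector to be $\Lambda\e_l$, where $\Lambda$ is the present precision. When it arrives, the gain $\Lambda_{k+1}^{-1}z_k$ is a positive multiple of $\e_l$. The output at that step can therefore set column $l$ of $\mu$ to zero and leave the other columns unchanged.

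Alternating these two operations, we reach $x=0$ with $\|\mu\|<\chi/10$. Wait until a period starts, restart the clock, and regard the current posterior as $(\mu_0,\Lambda_0)$.

\emph{Step 2: Triggering.}
Prescribe $y=\bar w$ in cycle $0$, as in Appendix~\ref{app:main}. Since $y_kz_k^\top=0$, the mean stays at $\mu_0$, and the required disturbance is $w_k=\bar w_k+\mu_0z_k$. Thus
\[
\textstyle\sum_{k<t_1}|w_k||z_k|\le5\|\mu_0\|A_0^2<\chi A_0^2/2 .
\]
For large $A_0$, regularity and \eqref{eq:start} hold strictly. By continuity, they hold on a neighborhood of the original $X_0$ and of the finite disturbance sequence used. Independently, \eqref{eq:noise} has positive probability. By Lemma~\ref{lem:cycle}, $\Pr(\mathcal D\mid X_0)$ is bounded away from zero on each compact subset of $\{\Lambda\succ0\}$.

\emph{Step 3: Recurrence.}
By L\'evy's zero--one law, $\Pr(\mathcal D\mid X_n)\to0$ almost surely on $\mathcal D^c$. On that event the chain therefore visits each compact set only finitely often.

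On the other hand, almost surely on $\mathcal D^c$, the averages of $|x_k|^2+|w_k|^2$ stay bounded along a subsequence of horizons. Hence there is a finite $K$ such that, along this subsequence, at least half of the period starts $k$ satisfy
\[
|x_k|^2+\sum_{t<k}\lambda^{k-1-t}(|z_t|^2+|\delta_t|^2)\le K .
\]
This bounds $x_k$, $\Lambda_k$ and $\mu_k\Lambda_k$.

By Lemma~\ref{lem:easy}, there is $\zeta>0$ such that $|\det(z_{k-4},\dots,z_{k-1})|\ge\zeta$ with probability at least $\frac34$, given the past at the previous period start. By the martingale strong law, this holds on a set of period starts of lower density at least $\frac34$. Both conditions thus hold infinitely often. Together they also bound $\Lambda_k^{-1}$, so they confine $X_n$ to a compact set. Hence $\Pr(\mathcal D^c)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
\emph{Lower bound.}
Choose gaps satisfying \eqref{eq:gaps} with $D_{j+1}\ge(1+\nu/2)D_j$, and keep only the first $\kappa$ changes. The trajectory is unaffected before $t_{\kappa+1}\ge(1+\nu/2)^\kappa$. Apply Theorem~\ref{thm:main} with horizon $\min\{T,t_{\kappa+1}\}$, and use $\rho^{-1}\ge e$.

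\emph{Upper bound.}
Constants may now depend on the plant, $\beta$, $\sigma$ and $\Lambda_0$. Use a norm on the state for which $|Fx|\le\varrho|x|$ with $\varrho<1$. Let $G_k$ be the precision obtained with the constant factor $\beta^2$. Put $h_k=z_k^\top G_k^{-1}z_k$ and
\[
V_k=\|(\mu_0-\theta_k)\Lambda_0^{1/2}\|_{\rm F}^2+\sum_{t<k}|\delta_t-\theta_kz_t|^2 .
\]
Each $\mu$ in \eqref{eq:post} minimizes a weighted least-squares loss whose value at $\theta_k$ is at most $V_k$. Hence $\|(\mu-\theta_k)\Lambda^{1/2}\|_{\rm F}^2\le V_k$. Since $\Lambda\succeq G_k$,
\begin{equation}\label{eq:lev}
|y_k|\le|w_k|+\sqrt{V_kh_k}.
\end{equation}

\emph{Step 1: One segment.}
We claim that there is a constant $K$ with the following property for all large $b$. Suppose that $|x_m|,\|G_m\|\le e^b$, and that $\|G_k^{-1}\|,V_k,|w_k|\le e^b$ for $m\le k<m'$. Then $|x_k|\le e^{Kb}$ for $m\le k\le m'$.

Let $K\ge8$ and $Y_k=\max\{\log|x_k|,Kb/2\}$. By \eqref{eq:lev}, $Y_{k+1}\le Y_k+2b$. Call $k$ a \emph{spike} if $h_k>e^{Kb/2}$. At other times \eqref{eq:lev} gives
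\[
Y_{k+1}\le\max\{Y_k-c,\,Kb/2\}
\]
for a constant $c>0$.

Suppose that $\tau\le m'$ is the first time with $Y_\tau>Kb$. Let $\tau'$ be the last earlier time with $Y_{\tau'}=Kb/2$, and let $d$ be the number of spikes in $[\tau',\tau)$. Then
\[
Kb/2<2bd-c(\tau-\tau'-d).
\]
So $d>K/4$ and $\tau-\tau'\le Cbd$.

Next, $\det G_{k+1}\ge\beta^8(1+h_k)\det G_k$. We also have $\log\det G_{\tau'}\ge-4b$ and $\log\det G_\tau\le9Kb$. Summing logarithms over $[\tau',\tau)$ gives
\[
dKb/2\le C_1bd+10Kb,
\]
where $C_1$ does not depend on $K$. For $K\ge\max\{4C_1,160\}$, this gives $d\le40\le K/4$, a contradiction.

\emph{Step 2: The covariance.}
Take $K$ to be an integer. Put $n=100(3K)^{\kappa+1}$, and let $L\ge L_0=C_2n^2\log(2T)$ with $C_2$ large. By Lemma~\ref{lem:easy}, whose first part holds for any decoder sequence, the event $|v^\top z_t|\le2\eta$ has conditional probability at most $C_3\eta$ for each unit vector $v$ and each $t\ge2$. We may assume $C_3\ge1$.

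Set $\eta=e^{-20L/n}/C_3$, and cover the unit sphere by a net of mesh $\eta e^{-L}$. The probability that some net point satisfies $|v^\top z_t|\le2\eta$ at $n$ consecutive times in $[2,T]$ is at most
\[
T(3e^L/\eta)^4e^{-20L}\le CTe^{-8L}.
\]
Outside this event, $G_k\succeq\beta^{2n}\eta^2I$ whenever $n+2\le k\le T$ and $\max_{t<k}|z_t|\le e^L$. For smaller $k$, we have $G_k\succeq\beta^{2(n+2)}\Lambda_0$. In both cases $\|G_k^{-1}\|\le e^{b_*}$, where $b_*=50L/n$.

By the Gaussian tail bound, $\max_{k<T}|w_k|\le e^{b_*}$ outside a further event of probability at most $CTe^{-8L}$.

\emph{Step 3: All segments.}
Work outside these two events, and stop at the first time that $|z_k|>e^L$. Suppose that $|x_k|\le e^b$ up to the start of a stationary segment, with $b\ge b_*$. Then $\|G_k\|$ at the start of the segment and $V_k$ throughout it are at most $CTe^{2b}\le e^{3b}$. Step 1 gives $|x_k|\le e^{3Kb}$ up to the start of the next segment.

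After at most $\kappa+1$ segments, $|x_k|\le e^{L/2}$. In particular, the stop never occurs. Therefore
\[
\Pr\bigl(\max_{k\le T}|x_k|^2>e^L\bigr)\le CTe^{-8L}\qquad(L\ge L_0).
\]
Integration gives $\E\max_{k\le T}|x_k|^2\le Ce^{L_0}$. Since $y_k$ is part of $x_{k+1}$, we obtain $\E\Reg_T\le CTe^{L_0}\le T^{C^\kappa}$ after enlarging $C$. \qed

\end{document}
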